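# A Near-Optimal Memory–Iteration Trade-off for Translation Invariant Trust Region Algorithms with Bounded Iterates

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we determine how much memory helps a trust region algorithm on functions with ripples, by which we mean smooth functions on $R^n$ with a bound on the gradient but none on the curvature. We consider randomized algorithms whose step depends on the current Taylor model, a random seed and $B$ bits of memory, but not on the coordinates of the iterate. The task is to reach a Goldstein stationary point at unit scale and accuracy $(\log n)^{-a}$, for a fixed $a\ge 3$, by steps of length at most one and inside a ball of suitable polylogarithmic radius. For every $0\le B\le n$, we prove that the optimal number of iterations is $\sqrt{n/(B+1)}$, up to powers of $\log n$. In this setting, randomized smoothing is therefore nearly optimal among memoryless methods, and a polylogarithmic number of iterations requires almost one bit of memory per variable.

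**Keywords** Trust region · Memory model · Goldstein stationarity · Worst-case complexity · Lower bound

**Mathematics Subject Classifications (2020)** 65K05 · 90C26 · 90C60

## 1 Introduction

In this paper, we study how much an algorithm must remember in order to solve the unconstrained problem

$$\min\ f(x),\quad x\in R^n, \tag{1}$$

where $f$ is smooth but may have ripples of arbitrarily large curvature.

A classical trust region method takes its trial step from the subproblem

$$\min\ m_k(x_k+d)\quad\text{s.t.}\quad \|d\|\le\Delta_k, \tag{2}$$

in which $m_k$ is a Taylor model of $f$ at $x_k$. Apart from the radius, nothing from earlier iterations enters (2). Gould, Lucidi, Roma and Toint [1] argued that such an iteration is myopic, and proposed the memory model

$$m_k^M=(1-\mu_k)m_k+\mu_k m_{k-1}^M,\qquad 0\le\mu_k<1; \tag{3}$$

see also [2]. With the aim of looking past local ripples, Yu and Wang [3] combined (3) with a nonmonotone trust region technique and proved global convergence. Memoryless methods converge too, so this result leaves open what is gained by memory, and how much of it is needed.

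To make the question precise, we bound the gradient of $f$ and leave its curvature free. Following Goldstein [4], we call $x$ *$\varepsilon$-stationary* if

$$\operatorname{dist}\big(0,\ \operatorname{conv}\{\nabla f(x'):\|x'-x\|\le 1\}\big)\le\varepsilon. \tag{4}$$

Randomized methods that keep an average of past gradients, as (3) does, find such a point in a number of iterations independent of $n$ [5–7]. The best bound is $O(\varepsilon^{-3})$ [6], and a matching lower bound is given in [8]. Randomization is necessary [9], and without it the cost is exponential in $n$ [10, 11]. If no past gradient is kept, randomized smoothing gives $O(\sqrt n\,\varepsilon^{-4})$ iterations [9, 12].

The closest lower bound that we know is due to Kornowski and Shamir [13]. They showed that efficient black-box smoothing procedures cannot essentially avoid a curvature of order $\sqrt n$. This limits one technique, but does not bound the complexity of memoryless algorithms. Trade-offs between memory and evaluations are known in convex optimization [14, 15]. They concern total memory between $n$ and $n^2$ bits, whereas we are interested in memory smaller than one vector, in addition to the iterate.

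Our main result (Theorem 3) is that the optimal number of iterations with $B\le n$ bits of memory is

$$\sqrt{\frac{n}{B+1}}\qquad\text{up to powers of }\log n. \tag{5}$$

It holds under three restrictions. The step may not depend on the coordinates of $x_k$. The accuracy is $\varepsilon=(\log n)^{-a}$ with $a\ge3$. The steps have length at most one, and the trial points lie in a ball of radius $42\varepsilon^{-2}$. The lower bound allows Taylor models of any order, arbitrary step directions and any acceptance test, monotone or not. The hard function is uniformly close to a convex function of one linear coordinate, so the difficulty is caused by the ripples alone.

The upper bound combines the conversion from online to nonconvex optimization in [6] with the simulation of a noisy channel by rejection sampling [16]. The lower bound uses two standard tools: random rotations with gradually revealed coordinates [17, 18], and small oscillations with prescribed gradients, familiar from convex integration [19]. Its main new ingredient is a function that makes each step write, into the iterate, a prediction of the function values along that step. The function then uses the prediction to hide its true slope.

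The rest of the paper is arranged as follows. Section 2 defines the class of algorithms and presents our method, and Section 3 bounds its complexity. Section 4 constructs the hard functions. Section 5 proves the lower bound and (5), and Section 6 contains final remarks.

## 2 Algorithm

In this section, we first say what an algorithm with limited memory is. Let $m_k$ be the Taylor polynomial of $f$ at $x_k$, of any order at least one. Put $\bar m_k(d)=m_k(x_k+d)-f(x_k)$ and $g_k=\nabla f(x_k)$.

**Definition 1** An *algorithm with $B$ bits of memory and maximal radius $\Delta$* has a random seed $\omega$, independent of $f$, and measurable maps $\Gamma_0,\Gamma_1,\dots$ with values in $\{d:\|d\|\le\Delta\}$. At iteration $k$ it chooses a word $a_k\in\{0,1\}^B$ and computes

$$d_k=\Gamma_k(\omega,a_k,\bar m_k). \tag{6}$$

It evaluates $f$ and its derivatives at the trial point $x_k+d_k$, and sets $x_{k+1}=x_k+d_k$ or $x_{k+1}=x_k$. The word and the acceptance decision may be any measurable functions of the seed and of all evaluations made so far. The algorithm is *strict* if it accepts every step and $a_k$ depends only on $k$, $\omega$, $a_{k-1}$ and $g_k$.

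We prove the lower bound for all these algorithms and the upper bound with a strict one. The seed carries no information about $f$ and is not counted as memory. The iterate is excluded from (6), as it is from the solution of (2), because an algorithm that reads $x_k$ could store a whole vector in its low-order digits.

For example, (2) with exact derivatives and a radius $\Delta_k\le\Delta$ chosen from $2^B$ values fits Definition 1, whatever ratio test is used. So does any method with bounded steps that stores a quantized or compressed memory model in $B$ bits.

**Definition 2** Let $\Omega=\{x:\|x-x_0\|\le R\}$. A run *succeeds within $K$ iterations* if $x_0$ or one of the first $K$ trial points is $\varepsilon$-stationary, and that point and all earlier trial points lie in $\Omega$.

Our method relies on the fact that a short vector, blurred by Gaussian noise, can be stored cheaply. The next lemma is a simple case of the sampling technique of [16].

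**Lemma 1** *Let $p\ge1$ and $L\ge2$ be integers and let $\sigma>0$. With the help of the seed, any $v\in R^n$ with $\|v\|\le\sigma\sqrt{p/(8L)}$ can be encoded in $p\lceil\log_2 4L\rceil$ bits so that the decoded vector has a law within total variation distance $2pe^{-L}$ of $N(v,\sigma^2I)$.*

*Proof* Put $u=v/(\sigma\sqrt p)$, so that $\|u\|^2\le 1/(8L)$. Let $\phi_u$ be the density of $N(u,I)$. Read independent standard normal vectors $Z_1,\dots,Z_{4L}$ from the seed, and accept $Z_i$ with probability $\min\{1,\phi_u(Z_i)/(e\phi_0(Z_i))\}$. Store the first accepted index, or the index 1 if there is none.

An accepted vector has density proportional to $\min\{e\phi_0,\phi_u\}$. Under $N(u,I)$, the variable $\log(\phi_u/\phi_0)$ is normal with mean $\|u\|^2/2$ and variance $\|u\|^2$, so it exceeds 1 with probability at most $e^{-L}$. Hence the law of an accepted vector is within $e^{-L}$ of $N(u,I)$. Each trial is accepted with probability at least $(1-e^{-L})/e\ge1/4$, so all trials fail with probability at most $e^{-L}$.

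Repeat this $p$ times independently, and decode by multiplying the sum of the selected vectors by $\sigma/\sqrt p$. □

The algorithm works in cycles of $q$ iterations. For each cycle, the seed supplies independent variables $\theta_1,\dots,\theta_q$, uniform on $[0,1]$, and independent vectors $r_j\sim N(0,(q-j+1)\sigma^2I)$, $1\le j\le q$. Each use of Lemma 1 takes a new part of the seed.

**Algorithm 2.1**

Step 0: Choose integers $q,p\ge1$ and $L\ge2$. Set $\sigma=1/(8\sqrt{qn})$ and $\alpha=(\sigma/q)\sqrt{p/(8L)}$. Take the step $r_1$ and set $i:=1$.

Step 1: Let $g^{(i)}$ be the gradient at the current point.

Step 2: For $j=i+1,\dots,q$, store $\alpha(q-j+1-\theta_j)g^{(i)}$ by Lemma 1, and denote the decoded vector by $\hat v_{ij}$. Write $e_j=r_j+\sum_{h<j}\hat v_{hj}$.

Step 3: If $i<q$, take the step $-\alpha(q-i)g^{(i)}-e_i+e_{i+1}$, set $i:=i+1$ and go to Step 1.

Step 4: Take the step $-e_q+r_1$, where $r_1$ belongs to the next cycle. Erase the memory, set $i:=1$ and go to Step 1.

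A step longer than one is replaced by zero. Thus Algorithm 2.1 is strict, has maximal radius one, and uses at most $q^2p\lceil\log_24L\rceil$ bits.

## 3 Global Complexity

We make the following assumptions, which only normalize the slope and the initial gap.

**A1** $f$ is continuously differentiable and $\|\nabla f(x)\|\le1$ for all $x$.

**A2** $f(x_0)-\inf f\le1$.

The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

We first identify the memory model that Algorithm 2.1 follows. Call a run *ideal* if no step is replaced by zero and each decoded vector equals the stored vector plus an independent $N(0,\sigma^2I)$ error. Within a cycle, define

$$S_i=\sum_{h\le i}g^{(h)},\qquad u_i=u_{i-1}-\alpha S_{i-1}\quad(1\le i\le q). \tag{7}$$

Here $S_0=0$, and $u_0$ is $x_0$ in the first cycle and the previous $u_q$ afterwards. The vector $S_i/i$ is the gradient of (3) for linear local models and weights $\mu_i=1-1/i$. The step $-\alpha S_i$ minimizes that model over a trust region of radius $\alpha\|S_i\|$.

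**Lemma 2** *Let $\bar f(x)=E f(x+Z)$, where $Z\sim N(0,I/(64n))$. In an ideal run, $g^{(i)}$ is evaluated at $u_{i-1}-\theta_i\alpha S_{i-1}+Z_i$, where the $Z_i$ are independent copies of $Z$. Under* **A1**, *every cycle satisfies*

$$E\big[\bar f(u_0)-\bar f(u_q)\big]\ge\frac\alpha2\big(E\|S_q\|^2-q\big). \tag{8}$$

*Proof* By Steps 3 and 4, the $i$th point of the cycle is $u_0-\alpha\sum_{h<i}(q-h)g^{(h)}+e_i$. We have

$$e_i=\alpha(q-i+1-\theta_i)S_{i-1}+Z_i,$$

where $Z_i$ is the sum of $r_i$ and $i-1$ decoding errors. Its covariance is $q\sigma^2I=I/(64n)$. Since $u_{i-1}=u_0-\alpha\sum_{h<i}(i-1-h)g^{(h)}$, the first claim follows.

The earlier gradients do not depend on $(\theta_i,Z_i)$. Conditionally on them, therefore,

$$E\langle g^{(i)},S_{i-1}\rangle=\int_0^1\langle\nabla\bar f(u_{i-1}-\theta\alpha S_{i-1}),S_{i-1}\rangle\,d\theta=\frac{\bar f(u_{i-1})-\bar f(u_i)}{\alpha}.$$

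Summing over $i$ and using $2\sum_i\langle g^{(i)},S_{i-1}\rangle=\|S_q\|^2-\sum_i\|g^{(i)}\|^2$, we get (8). □

**Theorem 1** *Let $n\ge C$, $0\le B\le n$, $0<\varepsilon\le1$ and $R=42\varepsilon^{-2}$. There is a strict algorithm with $B$ bits of memory and maximal radius one which, under* **A1** *and* **A2**, *succeeds with probability at least $3/4$ within*

$$C\varepsilon^{-6}\log n\,\sqrt{\frac n{B+1}} \tag{9}$$

*iterations.*

*Proof* Put $q=\lceil20\varepsilon^{-2}\rceil$, $L=\lceil3\log n\rceil$ and $p=\lfloor B/(q^2\lceil\log_24L\rceil)\rfloor$. We consider two cases.

*Case 1* $p\ge1$. Run Algorithm 2.1 for $Q=\lceil3/(\alpha q)\rceil$ cycles. Since $q^2p\le n$, we have $\alpha q^2\le1/8$. The number of iterations is

$$K=Qq\le4/\alpha\le Cq^{3/2}\sqrt{nL/p},$$

which is at most (9), and also at most $Cn^{5/4}\sqrt L$. By Lemma 1, the run can be coupled with an ideal run so that the decoded vectors agree, except with probability $2Kqp\,e^{-L}$. Also, all $\|Z_i\|\le1/4$, except with probability $Ke^{-n/2}$. For large $n$ these probabilities add up to less than $1/10$.

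Outside these events, we argue as follows. The polygonal path (7) has length at most $\alpha q^2/2\le1/16$ in each cycle. Hence no step exceeds one, and any two points of a cycle are within distance one. All points are within $Q\alpha q^2/2+1/4\le2q\le R$ of $x_0$. So the run succeeds if $\|S_q/q\|\le\varepsilon$ in some cycle.

Since $\bar f(x_0)-\inf\bar f\le9/8$, inequality (8) shows that the average of $E\|S_q/q\|^2$ over the cycles of an ideal run is at most

$$\frac1q+\frac{9}{4\alpha q^2Q}\le\frac2q\le\frac{\varepsilon^2}{10}.$$

By Markov's inequality, such a cycle exists with probability at least $9/10$.

*Case 2* $p=0$. We use randomized smoothing [9, 12], which needs no memory. Let $r_1,r_2,\dots$ be independent and uniform in the ball of radius $1/4$, and now put $\bar f(x)=Ef(x+r_1)$. Under **A1**, $\nabla\bar f$ is Lipschitz with constant $C_0\sqrt n$ for an absolute $C_0\ge1$ [12]. Set

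$$u_1=x_0,\qquad x_k=u_k+r_k,\qquad u_{k+1}=u_k-\alpha g_k,\qquad \alpha=\frac{\varepsilon^2}{5C_0\sqrt n}.$$

The steps $-\alpha g_k+r_{k+1}-r_k$ have the form (6) and length at most one. Moreover,

$$E\bar f(u_{k+1})\le E\bar f(u_k)-\alpha E\|\nabla\bar f(u_k)\|^2+\alpha\varepsilon^2/10.$$

Over $K=\lceil13/(\alpha\varepsilon^2)\rceil$ iterations, the average of $E\|\nabla\bar f(u_k)\|^2$ is thus at most $\varepsilon^2/5$, and all points lie in $\Omega$. The vector $\nabla\bar f(u_k)$ belongs to the convex hull in (4) for $x=x_k$, so the run succeeds with probability at least $4/5$. Finally $B+1\le q^2\lceil\log_24L\rceil$, and so $K\le C\varepsilon^{-4}\sqrt n$ is at most (9). □

## 4 Hard Functions

In this section, we fix an integer $K\ge2$ and numbers $R\ge1$ and $0<\eta\le1/2$. We put

$$\ell=\log(KR/\eta),\qquad A=R+1,\qquad w_j=\frac{\eta}{12}\Big(\frac67\Big)^j,$$

so that $\sum_{j\ge1}w_j=\eta/2$. Let $J\ge2$ be the least integer with $15J^2Kw_J\le w_1$, and put $\nu=w_J$ and $\Lambda=J+2$. Then

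$$J\le C\ell,\qquad \nu\ge\frac{c\,\eta}{K\ell^2},\qquad 15J^2K\nu\le w_1. \tag{10}$$

We write $\operatorname{med}$ for the middle one of three numbers. It changes by at most the largest change in its arguments.

The idea of the construction is as follows. We start from a linear function and cover it with $J$ levels of ripples, of heights $w_1>\dots>w_J$. Each level is able to hide the gradient of everything beneath it. A step can undo the outermost level that is hiding something. But a step long enough to make progress on that level switches on many finer levels, whose total height makes up for the progress.

We first define finite dictionaries $\mathcal D_1,\dots,\mathcal D_J$ of functions of one variable, which will serve as predictions. Let $\mathcal D_1=\{0\}$. For $j\ge2$, a *profile of level $j$* is a function $h_{j-1}(s)-c_0$, where, for some $1\le l<j$ and $\psi\in\mathcal D_l$,

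$$h_l(s)=\operatorname{med}\{c_1,\ c_2+s+\psi(c_3+c_4s),\ c_5\}, \tag{11}$$

and, for $i>l$,

$$h_i(s)=\operatorname{med}\{h_{i-1}(s)-\tau_i(s),\ \gamma_i,\ h_{i-1}(s)+\tau_i(s)\},\qquad \tau_i(s)=\big[\min\{b_i,\ b_i'+s,\ b_i''-s\}\big]_+. \tag{12}$$

We require $|c_4|\le1$, and all other parameters lie in $[-2A,2A]$.

There are at most $4J+6$ parameters. On $|s|\le2R$, the profile is $2A$-Lipschitz in each of them. Round them towards zero to multiples of $\nu/(2A(4J+6))$. The *rounded profile* so obtained is within $\nu$ of the original one on $|s|\le2R$. Let $\mathcal D_j$ consist of the functions $\rho\mapsto h(\pm\rho/\Lambda)$, where $h$ is a rounded profile of level $j$.

**Lemma 3** *Every $\psi\in\mathcal D_j$ is piecewise linear and $1$-Lipschitz, with at most $(4J+2)^J$ different slopes. Moreover, $\log|\mathcal D_j|\le C\ell^3$.*

*Proof* We use induction on $j$. Each slope of a profile is an integer in $[-J,J]$, possibly added to a slope of $s+\psi(c_3+c_4s)$. So the profile is $\Lambda$-Lipschitz, and the number of slopes grows by a factor of at most $4J+2$ per level. Counting rounded parameters gives $|\mathcal D_j|\le e^{C\ell^2}\sum_{l<j}|\mathcal D_l|$, and $J\le C\ell$. □

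Choose an integer $r$ with $2\le r\le C\ell^3$ and $2^{r-1}\ge\max_j|\mathcal D_j|$. For each $j$, fix a map of $\{-1,1\}^r$ onto $\mathcal D_j$ that takes the same value at $e$ and $-e$. We say that a sign vector *names* its image.

The variable $z\in R^N$ consists of scalars $t_0,\dots,t_J$ and of *blocks*

$$(\rho_{j,\kappa},y_{j,\kappa})\in R\times R^r,\qquad 1\le j\le J,\quad0\le\kappa\le K+1.$$

We call $j$ the level and $\kappa$ the index of the block. Note that $N\le CK\ell^4$. Blocks are measured in the maximum norm, and a block is *small* if its norm is less than $\nu$. Define

$$v_{j,\kappa}(z)=\Big[\min\Big\{w_j,\ \min_i|(y_{j,\kappa})_i|-2w_j,\ 2w_j-\max_{\kappa'>\kappa}\|y_{j,\kappa'}\|_\infty\Big\}\Big]_+, \tag{13}$$

where an empty maximum is zero, and put $v_j=\max_\kappa v_{j,\kappa}$.

A block is *valid* if $v_{j,\kappa}>0$. Each level has at most one valid block. If there is one, the signs of $y_{j,\kappa}$ name some $\psi\in\mathcal D_j$, and we put $T_j=t_j+\psi(\rho_{j,\kappa})$. Now set $F_0=T_0=t_0$ and

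$$F_j=\operatorname{med}\{F_{j-1}-v_j,\ T_j,\ F_{j-1}+v_j\},\qquad F=F_J, \tag{14}$$

with $F_j=F_{j-1}$ where $v_j=0$.

These functions are continuous and piecewise linear, and $|F-t_0|\le\eta/2$. The function $F_j$ involves only variables of levels at most $j$. Since $\nu\le w_j$, neither $v_j$ nor $F_j$ changes when a small block is replaced by another small block.

The *depth* of level $j$ and the total depth are

$$\delta_j=v_j-|F_j-F_{j-1}|\in[0,w_j],\qquad \Phi=\sum_{j=1}^J\delta_j. \tag{15}$$

When $v_j>0$, we have $\delta_j=[v_j-|T_j-F_{j-1}|]_+$. The *type* of $z$ is the largest $l$ with $\delta_l(z)>0$, or $0$ if there is none.

**Lemma 4** *Suppose that all $F_j$ and $v_j$ are affine near $z$, as is true for almost every $z$. If $z$ has type $l$, then*

$$\nabla F(z)=\nabla T_l(z)+\sum_{j>l}\pm\nabla v_j(z). \tag{16}$$

*Each $\nabla v_j(z)$ is zero or, up to sign, the coordinate vector of a $y$-entry of level $j$ with absolute value at least $w_j$. It is zero if $v_j(z)=0$. The function $\Phi$ is $5J^2$-Lipschitz in the maximum norm.*

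*Proof* Near $z$ we have $F_l=T_l$. For $j>l$, one of the two nonnegative affine functions $v_j\pm(F_j-F_{j-1})$ vanishes at $z$, and therefore vanishes near $z$. This gives (16). The statements on $\nabla v_j$ follow from (13).

The same argument applies to each $F_j$, so $\|\nabla F_j\|_1\le J+2$ almost everywhere. Thus each $\delta_j$ is $(2J+5)$-Lipschitz, and $J(2J+5)\le5J^2$. □

We next choose what a step will write into the iterate. Call $z$ *admissible* if $\|z\|_\infty\le A$, $\Phi(z)>0$, and all blocks of index $K+1$ are small. Call it *regular* if it also satisfies the hypothesis of Lemma 4.

Let $z$ be regular, of type $l\ge1$. For $j>l$, the *fresh block* of level $j$ is the first one from which all blocks of that level are small. Define

$$h_l(s)=F_l(z+s\nabla F(z)).$$

By (16), the only variables of levels at most $l$ that move on this line are $t_l$ and the $\rho$-entry of the valid block of level $l$. So $h_l$ has the form (11).

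For $j>l$, define $h_j$ by (12) with the following data. If $v_j(z)=0$, take $\tau_j=0$ and $\gamma_j=0$. If block $\kappa$ of level $j$ is valid at $z$, take

$$\tau_j(s)=\min\big\{v_{j,\kappa}(z+s\nabla F(z)),\ [2w_j-|s|]_+\big\},\qquad \gamma_j=T_j(z).$$

At most one entry of level $j$ moves on this line, with unit speed, and the entries of $y_{j,\kappa}$ keep their signs for $|s|\le2w_j$. Hence $\tau_j$ has the form in (12), with parameters in $[0,2w_j]$. We truncate $\gamma_j$ to $[-2A,2A]$. This does not affect (12), because the other two arguments of the median lie in that interval.

Thus $h_{j-1}-t_j$ is a profile of level $j$. Let $\tilde h_j$ be its rounding. For $\varsigma=\pm1$, let $e_j^\varsigma$ be the first sign vector that names $\rho\mapsto\tilde h_j(\varsigma\rho/\Lambda)$. Let $P(z)\subset R^N$ be the set of vectors that vanish outside the fresh blocks and whose component in the fresh block of each level $j>l$ is one of the four vectors

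$$(\varsigma\Lambda,\ \pm e_j^\varsigma),\qquad\varsigma=\pm1. \tag{17}$$

The elements of $P(z)$ have mean zero. The set $P(z)$ depends measurably on $z$, and does not change when a small block is replaced by another small block.

Let $\mathcal G$ be the set of all vectors $\nabla F(z)+p$ with $z$ regular and $p\in P(z)$. Such a vector is specified by a level, a block and a slope of a dictionary function, together with a signed coordinate, an index and a vector (17) for each finer level. By Lemmas 3 and 4,

$$\log|\mathcal G|\le C\ell^4,\qquad 1\le\|g\|\le C\ell^2\quad(g\in\mathcal G), \tag{18}$$

and the $t_0$-component of every $g\in\mathcal G$ is zero.

The next lemma is the key to the lower bound. The loss in (19) does not depend on the length or the sign of the step.

**Lemma 5** *Let $z$ be regular, $g\in\nabla F(z)+P(z)$, $|s|\le2R$ and $\|\zeta\|_\infty\le\nu$. Then*

$$\Phi(z+sg+\zeta)\ge\Phi(z)-13J^2\nu. \tag{19}$$

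*Proof* Let $l$ be the type of $z$. Let $z^\circ$ be $z$ with its fresh blocks set to zero, and put $z'=z^\circ+sg$. We first prove by induction that

$$|F_j(z')-h_j(s)|\le\nu\qquad(l\le j\le J). \tag{20}$$

For $j=l$ the difference is zero. For $j>l$, all $y$-entries of the fresh block have absolute value $|s|$ at $z'$. We consider two cases.

*Case 1* $|s|\le2w_j$. The fresh block is not valid at $z'$. If no block of level $j$ is valid at $z$, then no other entry of this level moves, and no block is valid at $z'$.

Suppose instead that block $\kappa$ is valid at $z$. At most one entry outside the fresh block moves, and $r\ge2$. So $y_{j,\kappa}$ keeps an entry of absolute value above $2w_j$, and each later block keeps a $y$-entry of absolute value at most $2w_j$. Hence only block $\kappa$ can be valid at $z'$. Its signs, its $\rho$-entry and $t_j$ are unchanged.

In both situations $v_j(z')=\tau_j(s)$, and $T_j(z')=T_j(z)$ whenever this number is positive. Comparing (14) with (12), we obtain (20) from the induction hypothesis.

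*Case 2* $|s|>2w_j$. Now $\tau_j(s)=0$, so $h_j(s)=h_{j-1}(s)$. The blocks after the fresh one are still small. Therefore the fresh block is valid, and

$$v_j(z')=\min\{w_j,\ |s|-2w_j\}.$$

By (17), $T_j(z')=t_j+\tilde h_j(s)$, which is within $\nu$ of $h_{j-1}(s)$. The same is true of $F_{j-1}(z')$. Since $F_j(z')$ lies between these two numbers, (20) follows.

Case 2 also shows that

$$\delta_j(z')\ge w_j-2\nu\qquad\text{if } l<j\le J\text{ and } w_j\le|s|/3. \tag{21}$$

We now compare the depths at $z$ and $z'$. If $s=0$ they are equal, so let $s\ne0$ and put $\theta=\min\{|s|/3,w_l\}$. The depths of levels below $l$ do not change. At level $l$, the values $F_{l-1}$ and $v_l$ do not change, and $T_l$ changes by at most $2|s|$. So $\delta_l$ decreases by at most $\min\{2|s|,w_l\}\le6\theta$.

The levels above $l$ have depth zero at $z$. Let $i$ be the least integer with $i>l$ and $w_i\le|s|/3$, where $i>J$ is allowed. Then $w_i\ge\frac67\theta$, and

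$$\sum_{i\le j\le J}w_j\ge7w_i-6w_J\ge6\theta-6\nu.$$

Together with (21), this gives

$$\Phi(z')\ge\Phi(z)-6\nu-2J\nu\ge\Phi(z)-3J^2\nu.$$

Finally $\|z+sg+\zeta-z'\|_\infty\le2\nu$, and Lemma 4 yields (19). □

It remains to put the vectors of $P(z)$ into the gradient. This is done by one more ripple, of arbitrarily small height. Let $\Pi_k$ be the projection that sets all blocks of index greater than $k$ to zero.

**Lemma 6** *There is a number $G$ with $4\le G\le C\ell^2$ such that the following holds. For every $\beta>0$, there are $\hat F\in C^\infty(R^N)$ and a set $\mathcal N$ of Lebesgue measure at most $\beta$ with these properties.*

(a) *Everywhere, $|\hat F-t_0|\le3\eta/4$, $\|\nabla\hat F\|\le G$ and $\sum_{j=0}^J\partial\hat F/\partial t_j\ge1/2$.*

(b) *Every admissible $z\notin\mathcal N$ is regular, and $\hat F$ is affine near $z$ with gradient in $\nabla F(z)+P(z)$.*

(c) *For each $k$, $\hat F=\hat F\circ\Pi_k$ on the open set where all blocks of index at least $k$ have norm less than $\nu/3$.*

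*Proof* For each of the finitely many sets $P=P(z)$, choose a lattice $\mathcal L$ of full rank in $\operatorname{span}P$, and put

$$\pi_P(z)=\min_{u\in\mathcal L}\ \max_{p\in P}\ \langle p,z-u\rangle.$$

Since $P$ has mean zero, $\max_{p\in P}\langle p,\cdot\rangle$ is coercive on $\operatorname{span}P$. So the minimum is locally finite, and $\pi_P$ is bounded and piecewise linear with gradients in $P$.

For regular $z$, let $k(z)$ be the least $k$ such that all blocks of index at least $k$ are small. The vectors of $P(z)$ involve only blocks of index at most $k(z)$. Partition the regular points according to $(k(z),P(z))$. Each class is the product of a bounded measurable set with the cube $(-\nu,\nu)^{N'}$ formed by the blocks of index at least $k(z)$.

Choose in each class a compact subset of the form $E\times[-\nu',\nu']^{N'}$, with $\nu/2<\nu'<\nu$, so that the total measure lost is at most $\beta/2$. Take smooth cutoffs $\chi$, with values in $[0,1]$ and disjoint supports, each equal to one near its compact set and supported within distance $\nu/2$ of it. We choose each $\chi$ as a product of a cutoff for $E$ and of one cutoff for each coordinate of the cube. Summing over the classes, put

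$$F^\lambda(z)=F(z)+\sum\chi(z)\,\lambda\,\pi_P(z/\lambda).$$

At almost every point, $\nabla F^\lambda=\nabla F+\chi p+O(\lambda)$ with $p\in P$, since at most one term is present. The $t$-components of $p$ vanish, and those of $\nabla F$ sum to one by (16). For small $\lambda$, therefore, the bounds of (a) hold almost everywhere for $F^\lambda$, with room to spare.

Consider the set where all blocks of index at least $k$ have norm less than $\nu/2$. The cutoff of a class with $k(z)>k$ vanishes there. The other terms, and $F$ itself, do not depend there on the blocks of index greater than $k$. So $F^\lambda=F^\lambda\circ\Pi_k$ on this set.

Let $\hat F$ be the convolution of $F^\lambda$ with a smooth probability density of radius $\lambda'<\nu/6$. For small $\lambda'$, (a) and (c) hold. Near almost every point of the compact sets, $F^\lambda$ is affine with gradient in $\nabla F(z)+P(z)$. For small $\lambda'$, the same is true of $\hat F$ outside a subset of measure at most $\beta/2$. Let $\mathcal N$ consist of that subset and of all admissible points outside the compact sets. Then (b) holds. □

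## 5 Lower Bound

We now embed the function of Section 4 in $R^n$. We use the following standard estimate [20]. If $u$ is uniform on the unit sphere of a subspace of dimension $m$, then for every $x$ with $\|x\|\le X$,

$$\Pr\big(|\langle u,x\rangle|>\tau\big)\le2\exp\big(-m\tau^2/(2X^2)\big). \tag{22}$$

Fix a convex function $\varphi\in C^\infty(R)$ that is constant on $(-\infty,-3]$ and satisfies $\varphi(t)=t$ for $t\ge-2$.

**Theorem 2** *There is an absolute constant $C_1$ with the following property. Let $K\ge2$ and $B\ge0$ be integers, let $R\ge1$, $0<\Delta\le2R$ and $0<\eta\le1/2$, and put $\ell=\log(KR/\eta)$. Suppose that*

$$\varepsilon\le\frac{1}{C_1\ell^{5/2}},\qquad n\ge C_1\ell^8\,\frac{K^2}{\eta^2}\big(\Delta^2(B+1)+R^2\big). \tag{23}$$

*Then, for every algorithm with $B$ bits of memory and maximal radius $\Delta$, there are $f\in C^\infty(R^n)$ satisfying* **A1** *and* **A2**, *a unit vector $b$ and a number $G\ge4$ such that:*

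(i) *$|Gf(x)-\varphi(\langle b,x-x_0\rangle)|\le\eta$ for all $x$;*

(ii) *no point with $\langle b,x-x_0\rangle\ge-\eta$ is $\varepsilon$-stationary;*

(iii) *with probability at least $9/10$, each of the first $K$ trial points, until the first exit from $\Omega$, satisfies $|\langle b,x-x_0\rangle|\le\eta$.*

*In particular, the algorithm succeeds within $K$ iterations with probability at most $1/10$.*

*Proof* Take $\hat F$, $G$ and $\mathcal N$ from Lemma 6 with

$$\beta=\tfrac1{30}(\nu/4)^N\big(1+2^B|\mathcal G|\big)^{-K}.$$

Let $z^*$ have all entries of $y_{1,0}$ equal to $3w_1$ and all other coordinates zero. Since $\mathcal D_1=\{0\}$, we have $\Phi(z^*)=w_1$.

By (23), $N\le n/2$. Let $U$ be a uniformly distributed $n\times N$ matrix with orthonormal columns, and let $\xi$ be uniform in $[-\nu/8,\nu/8]^N$. We take $U$, $\xi$ and $\omega$ independent. Define

$$z(x)=z^*+\xi+U^T(x-x_0),\qquad f(x)=G^{-1}\varphi\big(\hat F(z(x))\big),$$

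and let $b$ be the column of $U$ that belongs to $t_0$.

Lemma 6(a) gives **A1**, **A2** and (i). If $\langle b,x-x_0\rangle\ge-\eta$, then $\hat F(z(x'))\ge-1-2\eta\ge-2$ whenever $\|x'-x\|\le1$. Let $u$ be the normalized sum of the columns belonging to $t_0,\dots,t_J$. At all these points $x'$,

$$\langle\nabla f(x'),u\rangle\ge\frac1{2G\sqrt{J+1}}>\varepsilon.$$

This proves (ii). To prove (iii), we stop the run at its first trial point outside $\Omega$ and introduce three events.

*The event $\mathcal E_1$: every possible step is nearly parallel to the gradient in the coordinates $z$.* For $k<K$, $a\in\{0,1\}^B$ and $g\in\mathcal G$, let $d(k,a,g)$ be the step (6) for the word $a$ and the linear model with gradient $Ug/G$. Let $\mathcal E_1$ be the event that all these steps $d$ satisfy

$$\|U^Td-sg\|_\infty\le\nu,\qquad\text{where } s=\langle d,Ug\rangle/\|g\|^2. \tag{24}$$

By (18), $|s|\le\Delta\le2R$.

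Fix $k$, $a$ and $g$, and condition on $\omega$ and $Ug$. This determines $d$. For a coordinate vector $e$ of $R^N$, let $e^\perp$ be its component orthogonal to $g$. The corresponding entry of $U^Td-sg$ is $\langle Ue^\perp,d\rangle$, and $Ue^\perp$ is uniform on a sphere of radius at most one in $(Ug)^\perp$. By (22), $\mathcal E_1$ fails with probability at most

$$2KN2^B|\mathcal G|\exp\big(-(n-1)\nu^2/(2\Delta^2)\big).$$

By (10), (18) and (23), this is at most $1/30$ if $C_1$ is large.

*The event $\mathcal E_2$: the blocks not yet revealed stay small.* Let $p_0=x_0$, and let $p_k$ be the $k$th trial point. Let $\mathcal E_2$ be the event that, for all $k\le K$ before the exit from $\Omega$, the blocks of $z(p_k)$ of index at least $k+1$ have norm less than $\nu/3$.

Consider an auxiliary run in which the evaluation at $p_k$ uses $\hat F\circ\Pi_{k+1}$ in place of $\hat F$. In that run, $p_k$ is determined by $\omega$, $\xi$ and the columns of $U$ belonging to $t_0,\dots,t_J$ and to the blocks of index at most $k$. Given these data, each other column is uniform on the unit sphere of a subspace of dimension at least $n/2$. Before the exit, $\|p_k-x_0\|\le R$. So all the inner products of these other columns with $p_k-x_0$ are at most $\nu/8$ in absolute value, except with probability

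$$2KN\exp\big(-n\nu^2/(256R^2)\big)\le1/30.$$

On this event the relevant blocks have norm at most $\nu/4$. By Lemma 6(c) and induction on $k$, the auxiliary run then coincides with the true run. Thus $\mathcal E_2$ fails with probability at most $1/30$.

*The event $\mathcal E_3$: the exceptional set is avoided.* Let $\mathcal X$ be the set of all points

$$x_0+\sum_{k\in I}d(k,a^{(k)},g^{(k)}),\qquad I\subset\{0,\dots,K-1\},\quad a^{(k)}\in\{0,1\}^B,\quad g^{(k)}\in\mathcal G.$$

It has at most $(1+2^B|\mathcal G|)^K$ elements and does not depend on $\xi$. Let $\mathcal E_3$ be the event that $z(x)\notin\mathcal N$ for all $x\in\mathcal X$. By the choice of $\beta$, it fails with probability at most $1/30$.

Suppose now that all three events occur, and write $z_k=z(x_k)$. We prove by induction, for $k\le K$ and until the run is stopped, that

$$x_k\in\mathcal X,\qquad |\langle b,x_k-x_0\rangle|\le k\nu,\qquad \Phi(z_k)\ge w_1-(13k+1)J^2\nu, \tag{25}$$

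where the representation of $x_k$ uses only indices below $k$. For $k=0$ this follows from Lemma 4.

Let (25) hold for some $k<K$. Then $\Phi(z_k)>0$ by (10), and $\|z_k\|_\infty\le A$ because $x_k\in\Omega$. The blocks of index $K+1$ are small by $\mathcal E_2$. So $z_k$ is admissible. By $\mathcal E_3$ and Lemma 6(b), it is regular, and $f$ is affine near $x_k$ with gradient $Ug/G$ for some $g\in\nabla F(z_k)+P(z_k)$.

Whatever word is chosen, the step is therefore $d_k=d(k,a_k,g)$. By (24), the trial point has coordinates $z_k+sg+\zeta$ with $\|\zeta\|_\infty\le\nu$. The $t_0$-component of $g$ is zero, so $|\langle b,d_k\rangle|\le\nu$. By Lemma 5, the trial point satisfies (25) with $k+1$ in place of $k$. Hence so does $x_{k+1}$, whether or not the step is accepted.

Since $K\nu\le\eta$, the conclusion of (iii) holds with probability at least $9/10$ over $(U,\xi,\omega)$. By Fubini's theorem, it holds with that probability over $\omega$ for some fixed $U$ and $\xi$. This completes the proof. □

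We can now state the trade-off.

**Theorem 3** *Fix $a\ge3$, and let $\varepsilon=(\log n)^{-a}$, $\Delta=1$ and $R=42\varepsilon^{-2}$. Let $K^*(n,B)$ be the least $K$ for which some algorithm with $B$ bits of memory succeeds within $K$ iterations, with probability at least $3/4$, on every $f\in C^\infty(R^n)$ satisfying* **A1** *and* **A2**. *Then, for all large $n$ and all $0\le B\le n$,*

$$\frac{c}{(\log n)^{2a+4}}\sqrt{\frac n{B+1}}\ \le\ K^*(n,B)\ \le\ C(\log n)^{6a+1}\sqrt{\frac n{B+1}}. \tag{26}$$

*The same bounds hold if only strict algorithms are allowed. If the trial points are not required to lie in $\Omega$, the upper bound remains true, and the lower bound may be replaced by*

$$c\,\min\Big\{\frac{n^{1/4}}{(\log n)^2},\ \frac1{(\log n)^4}\sqrt{\frac n{B+1}}\Big\}. \tag{27}$$

*Proof* The upper bound is Theorem 1, which uses a strict algorithm.

For the lower bound, apply Theorem 2 with $\eta=1/2$. For large $n$ and $K\le\sqrt n$ we have $\ell\le\log n$, so the first condition of (23) holds. Since $B+1+R^2\le2R^2(B+1)$, the second holds whenever

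$$2\le K\le \frac{c}{R(\log n)^4}\sqrt{\frac n{B+1}}.$$

If this range is empty, we use the trivial bound $K^*\ge1$ and halve $c$. This proves (26).

The first $K$ trial points always lie within distance $K$ of $x_0$. Hence the same argument with $R=K$ gives (27). □

## 6 Conclusion

In this paper, we measured the benefit of memory on functions with ripples. For translation invariant algorithms with unit steps, iterates in a ball of polylogarithmic radius and accuracy $(\log n)^{-a}$, $a\ge3$, a memoryless method needs about $\sqrt n$ iterations. With $B\le n$ bits, a compressed form of the memory model reduces this to about $\sqrt{n/(B+1)}$, and no other use of these bits is better by more than a power of $\log n$. This gives a quantitative form to the motivation for memory models in [1, 3].

These are worst-case results. The hard functions have very large curvature on a small set, and we make no claim about the efficiency of the particular weights $\mu_k$ used in [3]. We have not determined the dependence on $n$ at a fixed accuracy, nor the sharp powers of $\varepsilon$. By (27), the restriction to a ball can be dropped when $B\ge\sqrt n$, but we do not know whether it can be dropped for smaller $B$.
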